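# Hypothesis Transfer Learning along Chains of Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hypothesis transfer learning (HTL) when each target domain becomes the next source. Consecutive regression functions are related by a transformation function, $f_t=G(f_{t-1},w_t)$, where $f_t$ is $\alpha$-Hölder and $w_t$ is $\beta$-Hölder on $[0,1]^d$. Existing two-domain bounds need a large source sample and show no gain when every domain has $n$ samples. For $\alpha<\beta\le1$ and $2\beta<d$, we determine the minimax excess risk at the end of a long chain, up to constants, for every smooth $G$ with positive partial derivatives. The answer is a trichotomy governed by a *growth factor* $\rho$ of $G$. Earlier samples improve the rate if and only if $\rho=1$. For offset and scale transfer the rate is $n^{-2\alpha/(3\alpha+d-\beta)}$, strictly between the rates with no source and with a perfectly known source. Among reversible transformations, only reparametrized offsets benefit from earlier samples.

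## 1 Introduction

Transfer learning is usually analyzed for two domains, a source with many samples and a target with few. Du et al. [2017] relate them by a *transformation function* $G$, so that $f^{ta}(x)=G(f^{so}(x),w(x))$ for an *auxiliary function* $w$. If $f^{so}$ is $\alpha$-Hölder and $w$ is $\beta$-Hölder, their algorithm has excess risk of order
$$n_{so}^{-2\alpha/(2\alpha+d)}+n_{ta}^{-2\beta/(2\beta+d)}.\tag{1}$$
For $\beta>\alpha$ and $n$ target samples, a large source thus replaces the *non-transfer rate* $n^{-2\alpha/(2\alpha+d)}$ by the *oracle rate* $n^{-2\beta/(2\beta+d)}$.

The first argument of $G$ and its output are both values of regression functions, so the relation can be iterated. For example, an instrument with a rough response surface may be measured $n$ times each day and smoothly recalibrated each night. No domain is large, so (1) gives only the non-transfer rate. Consecutive functions may differ by order one, so the samples cannot simply be pooled. *Can a long chain of small domains take the place of one large source, and for which $G$?*

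We answer this question through a number $\rho$, the largest long-run factor by which $G$ can amplify a small difference in its first argument.

| Growth factor | Minimax excess risk on a long chain | Worth of earlier samples |
|---|---|---|
| $\rho>1$ | non-transfer rate | a constant factor in $n$ |
| $\rho=1$ | strictly intermediate, given by Theorem 2 | a polynomial factor in $n$ |
| $\rho<1$ | oracle rate | a constant factor in $n$ |

The middle row contains offset and scale transfer. If $\beta\le2\alpha$, every $G$ in that row has rate $n^{-2\alpha/(3\alpha+d-\beta)}$. The rates are attained by an algorithm that passes a hypothesis through successively shorter blocks of domains and never evaluates $G$.

Section 2 gives the setting and prior work. Section 3 introduces the growth factor and the algorithm. Section 4 states the minimax rates, and Section 5 classifies the reversible transformations. All proofs are in Appendix A.

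## 2 Preliminaries

### 2.1 Problem Setup

There are domains $t=1,\dots,T$, each with $n$ samples
$$Y_{ti}=f_t(X_{ti})+\zeta_{ti}.$$
The inputs are i.i.d. from one unknown distribution $P$ on $[0,1]^d$, which need not have a density. The noise variables are i.i.d., independent of the inputs, centered, and bounded by $1$ in absolute value. Each $f_t$ takes values in a nondegenerate compact interval $I$.

Write $W(a,c)=G_a^{-1}(c)$ for the value $b$ with $G(a,b)=c$. The auxiliary functions are $w_t(x)=W(f_{t-1}(x),f_t(x))$ for $t\ge2$.

**Assumption 1.** $W$ is twice continuously differentiable on $I^2$, and $\partial_1W<0<\partial_2W$.

Thus $G$ is smooth and increasing in both arguments. Let $\Lambda$ bound the absolute values of the first and second derivatives of $W$ and of $1/\partial_1W$ and $1/\partial_2W$.

**Assumption 2.** For all $t,x,y$,
$$|f_t(x)-f_t(y)|\le L\|x-y\|_\infty^\alpha,\qquad |w_t(x)-w_t(y)|\le L\|x-y\|_\infty^\beta ,$$
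where $L>0$, $0<\alpha<\beta\le1$ and $2\beta<d$.

For $d\ge2$, this covers every pair $\alpha<\beta$ in the Hölder range $(0,1)$ of Du et al. Both assumptions are in force throughout.

With $\|\cdot\|$ the $L_2(P)$ norm, the minimax excess risk on the last domain is
$$\mathcal E(n,T)=\inf_{\hat f}\ \sup\ \mathbf E\|\hat f-f_T\|^2 .$$
The supremum is over $P$, the noise law and the chain $(f_t)$. The estimator may know $G$. Let $\mathcal E_0(n,T)\ge\mathcal E(n,T)$ be the same quantity for estimators that see only the samples of domain $T$.

Constants $C$ depend only on $d,\alpha,\beta,L,I,\Lambda$. Constants in $\lesssim$ and $\asymp$ may also depend on $G$, but never on $n$ or $T$.

### 2.2 Related work

Kuzborskij and Orabona [2013] analyzed HTL for linear regression. The closest work to ours is Du et al. [2017], whose model is the case of two domains. Minami et al. [2023] studied the choice of transformation. Lin and Reimherr [2024, 2025] proved lower bounds and adaptive upper bounds, matching up to logarithms, for two-domain HTL in Sobolev spaces. Cai and Pu [2024] obtained minimax rates when source and target differ approximately by a polynomial. These results relate a source directly to the target, so they do not involve iterates of $G$.

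Reeve et al. [2021] and Halconruy et al. [2026] relate two regression functions by a one-dimensional map on each cell of a partition. Each step of our algorithm uses this idea.

Bounds for learning under drift [Barve and Long, 1997; Mohri and Muñoz Medina, 2012] are useful when consecutive distributions are close. Brock and Nagler [2026] show that the time window and the resolution should be chosen together. Hall and Willett [2013] bound tracking regret by the deviation from given dynamics. Here the changes are smooth but need not be small, and the unknown $w_t$ drives the dynamics.

## 3 Growth Factors of Transformation Functions

The *gain* of a transition from $a$ to $c$ is
$$\lambda(a,c)=-\frac{\partial_1W(a,c)}{\partial_2W(a,c)}=\partial_1G\big(a,W(a,c)\big).$$
A *cycle* is a finite sequence $a_0,\dots,a_k$ with $k\ge1$ and $a_k=a_0$. The *growth factor* is
$$\rho=\sup_{\text{cycles in }I}\Big(\prod_{i=1}^k\lambda(a_{i-1},a_i)\Big)^{1/k}.$$

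**Example: Offset Transfer.** For $G(a,b)=\theta a+b$ with $\theta>0$, we have $\rho=\theta$.

**Example: Scale Transfer.** Let $G(a,b)=(a+\theta)b$, with $I$ and $I+\theta$ contained in $(0,\infty)$. Then $\lambda(a,c)=c/(a+\theta)$ and $\rho=\max_{a\in I}a/(a+\theta)$. Pure scale transfer, $\theta=0$, has $\rho=1$ even though single gains can exceed one.

These are the two families in the experiments of Du et al. Each contains all three regimes.

A change of label scale makes $\rho$ a bound on every single gain. This is an elementary case of the Mañé–Conze–Guivarc'h lemma of ergodic optimization; see Jenkinson [2019].

**Lemma 1.** There is an increasing $C^1$ bijection $\phi:I\to[0,1]$ such that $\log\phi'$ is $C$-Lipschitz, $|\log\phi'|\le C$, and
$$\phi'(c)\lambda(a,c)\le\rho\,\phi'(a)\qquad(a,c\in I).$$

Fix such a $\phi$ and put $U(p,q)=W(\phi^{-1}(p),\phi^{-1}(q))$. When $\rho\le1$, define for $\delta\in[0,1]$
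$$S_\delta(p,q)=U(p+\delta,q+\delta)-U(p,q),\qquad \Gamma(\delta)=\inf_{\text{cycles in }[0,1-\delta]}\frac1k\sum_{i=1}^kS_\delta(p_{i-1},p_i).$$
So $\Gamma(\delta)$ is the least average difference in auxiliary values that keeps two label sequences $\delta$ apart. For $\eta>0$ and $h\in(0,1]$, set
$$\Omega(\eta)=\sup\{\delta\in[0,1]:\Gamma(\delta)\le\eta\},\qquad \omega(h)=\min\{h^\alpha,\Omega(h^\beta)\}.$$
The function $\Omega$ plays the role of an incremental stability gain [Angeli, 2002]. We will see that $\omega(h)$ is the order of the largest oscillation, at distance $h$, that survives a long chain.

**Example: Saturating Transfer.** For $G(a,b)=\tanh a+b$ on $I=[-1,1]$, we have $\rho=1$ and may take $\phi$ affine. Then $\Gamma(\delta)=\min_a\int_a^{a+2\delta}\tanh^2\asymp\delta^3$, so $\omega(h)\asymp h^{\max\{\alpha,\beta/3\}}$.

### 3.1 A Block Halving Algorithm

We first learn the average of many old regression functions at a fine resolution. This hypothesis is detailed but out of date, and the last domain alone is too small to correct it. We therefore correct it in stages, using fewer and more recent domains on coarser grids. Fix $\nu=\frac12(2/d+1/\beta)$, so that $\nu d>2$ and $\nu\beta<1$.

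**Algorithm 1: Block Halving Transfer.**

*Inputs:* a bandwidth $h\in(0,1]$, a tolerance $\varepsilon>0$, and $M=2^J$ with $J\ge0$ and $2M-1\le T$.

1. Split the last $2M-1$ domains, in order, into blocks $\mathcal B_0,\dots,\mathcal B_J$ of sizes $m_j=M2^{-j}$. Set $r_j=2^{\nu j}h$ and $\varepsilon_j=2^{-(1-\nu\beta)j}\varepsilon$.
2. For $j=0,\dots,J$:
   - Partition $[0,1]^d$ into $\lceil1/r_j\rceil^d$ congruent cubes.
   - If $j=0$, the cells are these cubes. Otherwise, split each cube into cells according to $\lfloor\hat F_{j-1}(x)/\varepsilon_j\rfloor \bmod 2^{j+1}$.
   - On each cell, let $\hat F_j$ be the average label of the samples from $\mathcal B_j$ in that cell, or $0$ if there are none.
3. Output $\hat F_J$.

**Remark.** The reduction modulo $2^{j+1}$ limits the number of cells even where $\hat F_{j-1}$ is inaccurate. It is borrowed from coding with side information [Zamir et al., 2002]. The algorithm needs no unbiased estimator of the auxiliary function, even when $G$ is nonlinear in $b$.

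## 4 Excess Risk Analyses

Our upper bounds all follow from one result about Algorithm 1.

**Theorem 1.** Suppose $Mh^\beta\le\min\{1,\varepsilon\}$ and $\rho^{M-1}\le e$. Suppose also that the last $2M-1$ functions satisfy
$$|f_t(x)-f_t(y)|\le\varepsilon(r/h)^\beta\quad\text{whenever } \|x-y\|_\infty\le r,\ \ h\le r\le1.\tag{2}$$
Then
$$\mathbf E\|\hat F_J-f_T\|^2\le C\Big(\varepsilon^2+\frac1{nMh^d}\Big).$$

This is the usual bound for a histogram with $nM$ samples from the last domain itself. The constant does not grow with the number of stages.

### 4.1 Long Chains

For $\rho\le1$ and large $n$, let $h_n$ be the smallest $h\in\{1,\frac12,\frac14,\dots\}$ such that
$$n\,h^{d-\beta}\,\omega(h)^3\ge1,\tag{3}$$
and put $M_n=\lceil\omega(h_n)/h_n^\beta\rceil$. Let $\gamma=\max\{\alpha,\beta/2\}$.

**Theorem 2.** Let $n$ be sufficiently large.

(a) If $\rho>1$, then for all $T\ge1$,
$$\mathcal E(n,T)\asymp\mathcal E_0(n,T)\asymp n^{-2\alpha/(2\alpha+d)}.$$

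(b) If $\rho<1$, then for all $T\ge n$,
$$\mathcal E(n,T)\asymp\mathcal E_0(n,T)\asymp n^{-2\beta/(2\beta+d)}.$$

(c) If $\rho=1$, then for all $T\ge n$,
$$\mathcal E(n,T)\asymp\omega(h_n)^2\asymp\mathcal E_0(nM_n,T).$$
Moreover, $M_n\gtrsim n^{(\beta-\gamma)/(3\gamma+d-\beta)}$ and
$$n^{-2\gamma/(3\gamma+d-\beta)}\lesssim\omega(h_n)^2\lesssim n^{-2\alpha/(3\alpha+d-\beta)}.\tag{4}$$

The ratio $\mathcal E_0(n,T)/\mathcal E(n,T)$ is unbounded over large $n$ and $T\ge n$ if and only if $\rho=1$.

Earlier samples fail to help for different reasons in the first two cases. In (a), the rough features of $f_T$ may have been exponentially small in the past. In (b), the chain erases rough features, so $f_T$ is already easy to learn.

To interpret (c), note that a feature of width $h$ and height $\omega(h)$ takes about $\omega(h)/h^\beta$ domains to build up. About $nh^{d-\beta}\omega(h)$ samples therefore see it, and (3) says that they suffice to detect it.

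Both exponents in (4) lie strictly between the non-transfer and oracle exponents, and they coincide when $\beta\le2\alpha$. In general the rate can depend further on $G$. For example, saturating transfer with $\alpha\le\beta/3$ has rate $n^{-2\beta/(3d)}$.

### 4.2 Chains of Any Length

The constants in Theorem 2 are not uniform near $\rho=1$. The next result describes the transition from above and also covers short chains. Define the *effective length* by $T_G=T$ if $\rho\le1$, and $T_G=\min\{T,\lceil1/\log\rho\rceil\}$ otherwise.

**Theorem 3.** For all $n,T\ge1$,
$$\mathcal E(n,T)\le C\Big((nT_G)^{-2\alpha/(2\alpha+d)}+n^{-2\alpha/(3\alpha+d-\beta)}\Big).\tag{5}$$
Suppose in addition that
$$W(a,c)=\Xi\big(\chi(c)-\theta\chi(a)\big),\qquad\theta\ge1,\tag{6}$$
where $\Xi$ is $C^1$ and $\chi:I\to[0,1]$ is an increasing $C^1$ diffeomorphism. Then $\rho=\theta$, and (5) has a matching lower bound. Its constant depends only on $d,\alpha,\beta,L$ and the Lipschitz constants of $\Xi,\chi,\chi^{-1}$.

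Pure offset and scale transfer have the form (6) with $\theta=1$. Their risk is that of $nT$ target samples until $T$ reaches $n^{(\beta-\alpha)/(3\alpha+d-\beta)}$, after which further domains do not improve the rate. The tuning that attains (5) is the same for all $G$ with $\rho\le1$.

## 5 Reversible Transformation Functions

Relatedness of two domains is often meant to be symmetric. Call $G$ *reversible* if $W(c,a)=\iota(W(a,c))$ for some differentiable $\iota$. The backward auxiliary function is then a fixed function of the forward one. Offset transfer has $\iota(b)=-b$, and scale transfer has $\iota(b)=1/b$.

**Theorem 4.** If $G$ is reversible, exactly one of the following holds.

(i) $W(a,c)=\Xi(\chi(c)-\chi(a))$ with $\Xi,\chi$ as in (6), and
$$\mathcal E(n,T)\asymp(nT)^{-2\alpha/(2\alpha+d)}+n^{-2\alpha/(3\alpha+d-\beta)}.$$

(ii) $\rho>1$, and $\mathcal E(n,T)\asymp n^{-2\alpha/(2\alpha+d)}$ uniformly in $T$.

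In case (i), $G$ is offset transfer after the labels and auxiliary values are reparametrized. Case (ii) also occurs. For $W(a,c)=(c-a)e^{a+c}$ on $[0,\frac12]^2$, the gains around the cycle $0,\frac14,\frac12,0$ multiply to $27/25$.

## 6 Conclusion and Future Works

Samples from a chain of small domains accumulate exactly when the transformation function has growth factor one. Under our assumptions, even an arbitrarily long chain of this kind falls short of a perfectly known source.

Two directions remain open. First, we have not classified general $G$ for $d=1$ with $\beta\ge1/2$, or for smoothness above one. Second, Algorithm 1 uses a common input distribution and is tuned with knowledge of the model parameters. It would be useful to remove both requirements.

## A Proofs

### A.1 Proof of Lemma 1

Let
$$V(a)=\sup\sum_{i=1}^k\log\frac{\lambda(a_{i-1},a_i)}\rho,$$
where the supremum is over $k\ge1$ and all sequences in $I$ with $a_0=a$. One more edge closes any sequence into a cycle, whose sum is at most zero. Hence $V$ is finite.

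Only the first term depends on $a$, so $V$ is $C$-Lipschitz. Prepending an edge gives $V(a)\ge\log(\lambda(a,c)/\rho)+V(c)$. Take $\phi'=e^V/\int_Ie^V$ and $\phi(\min I)=0$. $\square$

We record three consequences. There is a constant $1\le B\le C$ with
$$1/B\le\partial_2U\le B,\qquad0<-\partial_1U\le\rho\,\partial_2U.$$
Integrating along a segment gives
$$U(p',q')-U(p,q)=\bar B\,\big[(q'-q)-\bar\lambda(p'-p)\big]\tag{7}$$
for some $\bar B\in[1/B,B]$ and $\bar\lambda\in(0,\rho]$. Finally, for inputs $x,y$, put $D_t=\phi(f_t(x))-\phi(f_t(y))$. By (7), its positive and negative parts satisfy
$$(D_t)_\pm\le\rho\,(D_{t-1})_\pm+BL\|x-y\|_\infty^\beta.\tag{8}$$

### A.2 Proof of Theorem 1

Put $\bar\rho=\max\{\rho,1\}$ and
$$F_j=\frac1{m_j}\sum_{t\in\mathcal B_j}f_t,\qquad\kappa_j=\frac1{m_j}\sum_{t\in\mathcal B_j}\frac1{\phi'\circ f_t},\qquad \mathrm{err}_j=\Big(\mathbf E\big\|(\hat F_j-F_j)/\kappa_j\big\|^2\Big)^{1/2}.$$
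Then $F_J=f_T$ and $1/C\le\kappa_j\le C$. The weights $\kappa_j$ prevent the loss of a constant factor at each stage. The hypotheses give
$$r_j\le1,\qquad\sum_jr_j^\alpha\le C,\qquad m_jr_j^\beta\le\varepsilon_j,\qquad\prod_{j\ge1}\bar\rho^{\,3m_j}\le e^3.\tag{9}$$
Condition on the blocks before $\mathcal B_j$, so that the cells of stage $j$ are fixed. Let $\bar F_j$ be the cellwise $P$-average of $F_j$.

**Step 1: variance.** Consider a cell of mass $p>0$. Each of the $nm_j$ samples falls in it independently with probability $p$. Given that $k\ge1$ do, they form a uniformly random $k$-subset.

Given that subset, their labels are independent and bounded, and a label from domain $t$ has mean equal to the cell average of $f_t$. Hence, given $k$, the average label has mean $\bar F_j$. Its variance is at most $C/k$, by the variance bound for sampling without replacement.

For $k=0$ the error is bounded, and $\mathbf E[1/(k+1)]\le1/(nm_jp)$. So each cell contributes at most $C/(nm_j)$ to $\mathbf E\|\hat F_j-\bar F_j\|^2$. There are at most $2^{j+1}(2/r_j)^d$ cells, and therefore
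$$\mathbf E\|\hat F_j-\bar F_j\|^2\le\frac{C\,2^{-(\nu d-2)j}}{nMh^d}.\tag{10}$$
By (2), $|\bar F_0-F_0|\le\varepsilon$. Thus $\mathrm{err}_0\le C\varepsilon+C(nMh^d)^{-1/2}$.

**Step 2: on each cube, $F_j$ is nearly a function of $F_{j-1}$.** Let $j\ge1$, let $Q$ be a cube of stage $j$, and fix $x_Q\in Q$. For $x,y\in Q$, set
$$\mu=\max\Big\{\min_{s\in\mathcal B_{j-1}}(D_s)_+,\ \min_{s\in\mathcal B_{j-1}}(D_s)_-\Big\}.$$
If $s\in\mathcal B_{j-1}$ and $t\in\mathcal B_j$, then $t-s<3m_j$. Iterating (8) and using (9) gives
$$|D_t|\le\bar\rho^{\,3m_j}\mu+C\varepsilon_j\qquad(t\in\mathcal B_j).$$

For every $t$, the mean value theorem gives $f_t(x)-f_t(y)=D_t/\phi'(a)$ for some $a$ within $Lr_j^\alpha$ of $f_t(x_Q)$. So $\phi'(a)$ and $\phi'(f_t(x_Q))$ agree up to a factor $e^{Cr_j^\alpha}$. If $\mu>0$, all $D_s$ with $s\in\mathcal B_{j-1}$ have the same sign and absolute value at least $\mu$. Averaging over the two blocks yields
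$$|F_{j-1}(x)-F_{j-1}(y)|\ge e^{-Cr_j^\alpha}\kappa_{j-1}(x_Q)\,\mu,$$
$$|F_j(x)-F_j(y)|\le e^{Cr_j^\alpha}\kappa_j(x_Q)\,\bar\rho^{\,3m_j}\mu+C\varepsilon_j.$$
Therefore, for all $x,y\in Q$,
$$|F_j(x)-F_j(y)|\le K_Q|F_{j-1}(x)-F_{j-1}(y)|+C\varepsilon_j,\qquad K_Q=\bar\rho^{\,3m_j}e^{Cr_j^\alpha}\frac{\kappa_j(x_Q)}{\kappa_{j-1}(x_Q)}.$$
Following McShane [1934], define
$$\Psi(u)=\inf_{y\in Q}\{F_j(y)+K_Q|u-F_{j-1}(y)|\}.$$
This function is $K_Q$-Lipschitz, and $F_j-C\varepsilon_j\le\Psi\circ F_{j-1}\le F_j$ on $Q$.

**Step 3: bias.** By (2), $F_{j-1}(Q)$ lies in an interval of length $\varepsilon2^{\nu\beta j}=2^j\varepsilon_j$. Restrict $\Psi$ to this interval and extend it to $\mathbb R$ by repeated reflection. The extension is $K_Q$-Lipschitz and has period $2^{j+1}\varepsilon_j$. Hence
$$g(x)=\Psi\big(\varepsilon_j\lfloor\hat F_{j-1}(x)/\varepsilon_j\rfloor\big)$$
is constant on each cell of $Q$. Since $K_Q\le C$,
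$$|g-F_j|\le K_Q|\hat F_{j-1}-F_{j-1}|+C\varepsilon_j\quad\text{on }Q.$$

In $L_2(P)$ on $Q$, the cellwise average $\bar F_j$ is at least as close to $F_j$ as $g$ is. Both $\kappa_j$ and $\kappa_{j-1}$ vary on $Q$ by a factor at most $e^{Cr_j^\alpha}$. Summing over the cubes gives
$$\big\|(\bar F_j-F_j)/\kappa_j\big\|\le\bar\rho^{\,3m_j}e^{Cr_j^\alpha}\big\|(\hat F_{j-1}-F_{j-1})/\kappa_{j-1}\big\|+C\varepsilon_j.$$
With (10) and Minkowski's inequality,
$$\mathrm{err}_j\le\bar\rho^{\,3m_j}e^{Cr_j^\alpha}\,\mathrm{err}_{j-1}+C\,2^{-(1-\nu\beta)j}\varepsilon+\frac{C\,2^{-(\nu d-2)j/2}}{\sqrt{nMh^d}}.$$
The product of the multipliers is bounded by (9), and both added terms decay geometrically. This proves the theorem. $\square$

### A.3 Proof of Theorem 2

We need two lemmas about $\omega$ and one for lower bounds.

**Lemma 2.** Let $\rho\le1$. Then $\Gamma$ is nondecreasing. For $u\ge1$, $\eta\le1$ and $uh\le1$,
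$$\Omega(\eta)\ge\eta/B,\qquad\Omega(u\eta)\le2u\,\Omega(\eta),\qquad\omega(uh)\le2u^\beta\omega(h).$$
If $\rho<1$, then $\omega(h)\asymp h^\beta$. If $\rho=1$, then $\omega(h)\gtrsim h^\gamma$.

*Proof.* Put $\tilde\lambda=-\partial_1U/\partial_2U$ and $\sigma=\partial_1U+\partial_2U=(1-\tilde\lambda)\partial_2U$. Then $\sigma$ is Lipschitz, $(1-\rho)/B\le\sigma\le B$, and
$$S_\delta(p,q)=\int_0^\delta\sigma(p+s,q+s)\,ds.$$
Thus $(1-\rho)\delta/B\le\Gamma(\delta)\le B\delta$. This gives the first inequality and the claim for $\rho<1$.

Splitting the integral shows that $\Gamma(\delta+\delta')\ge\Gamma(\delta)+\Gamma(\delta')$. So $\Gamma$ is nondecreasing, and $\Gamma(\delta)\le u\eta$ implies $\Gamma(\delta/\lceil u\rceil)\le\eta$. This gives the other two inequalities.

Let $\rho=1$. Around corresponding cycles, $\tilde\lambda$ and $\lambda$ have the same product. So there are cycles on which the mean of $\sigma\le-B\log\tilde\lambda$ is arbitrarily small. Replace each point $p$ of such a cycle by $\min\{p,1-\delta\}$. Since $\sigma$ is Lipschitz, we obtain $\Gamma(\delta)\le C\delta^2$. Hence $\Omega(\eta)\gtrsim\sqrt\eta$. $\square$

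**Lemma 3.** Let $\rho\le1$. If $\|x-y\|_\infty\le r\le1$ and $t\ge r^{-\beta}$, then $|f_t(x)-f_t(y)|\le C\omega(r)$.

*Proof.* Put $\eta=r^\beta$, $p_s=\phi(f_s(y))$ and $C_1=L(1+2B^2)+2B$. Fix $\delta>\Omega(C_1\eta)$ and suppose that $D_t\ge\delta$. Then $\delta\le1$ and $\Gamma(\delta)>C_1\eta$.

Let $\tau$ be the least index such that $D_s\ge\delta$ for all $\tau\le s\le t$, and let $k=t-\tau+1$. For $\tau<s\le t$,
$$S_\delta(p_{s-1},p_s)\le S_{\min\{D_{s-1},D_s\}}(p_{s-1},p_s)\le L\eta+B|D_s-D_{s-1}|.$$
The second inequality uses $|\partial_iU|\le B$ and $|w_s(x)-w_s(y)|\le L\eta$. By (8), $D_s-D_{s-1}\le BL\eta$, so
$$\sum_{s=\tau+1}^t|D_s-D_{s-1}|=2\sum_{s=\tau+1}^t(D_s-D_{s-1})_++D_\tau-D_t\le2kBL\eta+D_\tau.$$
Close $p_\tau,\dots,p_t$ into a cycle in $[0,1-\delta]$ with $k$ edges. The added edge has $S_\delta\le B\delta\le BD_\tau$. Thus
$$kC_1\eta<k\Gamma(\delta)\le kL(1+2B^2)\eta+2BD_\tau,$$
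which gives $k\eta<D_\tau$.

Since $D_\tau\le1\le t\eta$, we have $k<t$, that is, $\tau>1$. Then $D_{\tau-1}<\delta$, and (8) gives
$$D_t\le D_\tau+kBL\eta\le(1+BL)D_\tau\le(1+BL)(\delta+BL\eta).$$
The final bound also holds if $D_t<\delta$. Letting $\delta\downarrow\Omega(C_1\eta)$ and using Lemma 2, we get $D_t\le C\Omega(\eta)$. Exchange $x$ and $y$, and combine with $|f_t(x)-f_t(y)|\le Lr^\alpha$. $\square$

**Lemma 4.** Let $A\ge1$ and $h\in(0,1]$. Let $u_t:[0,1]\to I$ be $\ell_t$-Lipschitz with $\ell_t\le Ah^\alpha$, for $t=1,\dots,T$. Suppose each map $z\mapsto W(u_{t-1}(z),u_t(z))$ is $Ah^\beta$-Lipschitz. Put $\Delta=|u_T(1)-u_T(0)|$. There is a constant $C_A$, depending only on $A,L,d$, such that:

- if $nh^d\sum_t\ell_t^2\le A$, then $\mathcal E(n,T)\ge\Delta^2/C_A$;
- if $nh^d\ell_T^2\le A$, then $\mathcal E_0(n,T)\ge\Delta^2/C_A$.

*Proof.* Let $K=\lceil\max\{8A/L,2\sqrt A\}\rceil$. Choose $z_0\in[0,1-1/K]$ with $|u_T(z_0+1/K)-u_T(z_0)|\ge\Delta/K$. Partition $[0,1]^d$ into cubes $Q$ of side $r\in[h/2,h]$. For bits $\xi=(\xi_Q)$, set
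$$z_\xi(x)=z_0+\frac1K\sum_Q\xi_Q\min\Big\{1,\frac4r\operatorname{dist}_\infty(x,\mathbb R^d\setminus Q)\Big\}.$$
Then $|z_\xi(x)-z_\xi(y)|\le K^{-1}\min\{1,8\|x-y\|_\infty/h\}$. So the chain $f_t=u_t\circ z_\xi$ satisfies Assumption 2.

Take $P$ uniform and noise density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. The derivative of its square root has squared $L_2$ norm $\pi^2/4$. Shifting it by $v$ therefore gives squared Hellinger distance at most $\pi^2v^2/4$. By subadditivity, changing one bit changes the law of the data by squared Hellinger distance at most
$$\frac{\pi^2}{4K^2}\,nr^d\sum_t\ell_t^2\le1.$$

Under this condition, Assouad's lemma [Tsybakov, 2009, Theorem 2.12] says that every estimator of $\xi$ gets an expected fraction at least $(1-\sqrt3/2)/2$ of the bits wrong, for some $\xi$. On the central subcube of $Q$ of side $r/2$, the function $f_T$ equals one of two constants. Estimate $\xi_Q$ by the constant closer to $\hat f$ in $L_2$ on that subcube. Each wrong bit contributes at least $(r/2)^d\Delta^2/(4K^2)$ to the loss, and there are $r^{-d}$ bits.

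For $\mathcal E_0$, only domain $T$ enters the Hellinger bound. $\square$

**Case $\rho>1$.** Let $h=n^{-1/(2\alpha+d)}$. Theorem 1 with $M=1$ and $\varepsilon=(1+L)h^\alpha$ gives $\mathcal E_0\le Ch^{2\alpha}$.

By continuity, some cycle in the interior of $I$ has geometric mean gain $\rho_1>1$. Extend it periodically to $(a_t)$. By the implicit function theorem, there are $\delta_1>0$ and maps $V_t$ from $[a_t-\delta_1,a_t+\delta_1]\subset I$ into $I$ with
$$V_t(a_t)=a_{t-1},\qquad W(V_t(c),c)=W(a_{t-1},a_t),$$
and with Lipschitz constants at most $\sqrt{\rho_1}/\lambda(a_{t-1},a_t)$. The product of any $k$ consecutive constants is at most $A_1\rho_1^{-k/2}$, for some $A_1\ge1$ depending on the cycle.

Define $u_T(z)=a_T+\delta_1h^\alpha z/A_1$ and $u_{t-1}=V_t\circ u_t$. By induction these maps are well defined, with $\ell_{T-k}\le\delta_1\rho_1^{-k/2}h^\alpha$. The auxiliary values are constant in $z$, and $nh^d\sum_t\ell_t^2\lesssim1$. Lemma 4 gives $\mathcal E\gtrsim h^{2\alpha}$. This proves (a), in fact for every $n$.

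**Upper bounds for $\rho\le1$.** Write $h=h_n$. Minimality in (3) and Lemma 2 give
$$nh^{d-\beta}\omega(h)^3\asymp1,\qquad nM_nh^d\omega(h)^2\asymp1.\tag{11}$$
Since $h^\beta/B\le\omega(h)\le h^\alpha$, we have $h\to0$ and $h^{-\beta}\le n^{\beta/(3\alpha+d-\beta)}=o(n)$.

Let $M$ be the largest power of two not exceeding $M_n$. For large $n$, we have $Mh^\beta\le(1+B)\omega(h)\le1$. Since $T\ge n$, the last $2M-1$ domains all have $t\ge h^{-\beta}$. Lemmas 2 and 3 then give (2) with $\varepsilon=C\omega(h)$, where we take $C\ge1+B$.

Theorem 1 and (11) yield $\mathcal E(n,T)\lesssim\omega(h)^2$. Theorem 1 with $M=1$ also gives, for every sample size $N$,
$$\mathcal E_0(N,T)\lesssim\omega(h)^2+\frac1{Nh^d}.\tag{12}$$

**Case $\rho<1$.** Here $\omega(h)\asymp h^\beta$ and $h\asymp n^{-1/(2\beta+d)}$. So (12) with $N=n$ gives the upper bound in (b). For the lower bound, apply Lemma 4 with $u_t$ constant for $t<T$ and $u_T(z)=\min I+|I|h^\beta z$.

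**Case $\rho=1$.** From (11) and $h^\gamma\lesssim\omega(h)\le h^\alpha$,
$$n^{-1/(3\alpha+d-\beta)}\lesssim h\lesssim n^{-1/(3\gamma+d-\beta)}.$$
This gives (4) and the bound on $M_n$. Taking $N=nM_n$ in (12) completes the upper bounds.

For the lower bounds, we build a feature gradually along a sequence that loses little of it. Put
$$\eta=h^\beta,\qquad\delta=\omega(h)/2,\qquad k_0=B(1+2B),\qquad m=\Big\lfloor\frac\delta{Bk_0\eta}\Big\rfloor.$$
For large $n$, we have $m\asymp M_n$ and $1\le m<T$. Since $\delta<\Omega(\eta)$, we have $\Gamma(\delta)\le\eta$. So some cycle in $[0,1-\delta]$ has mean $S_\delta$ at most $2\eta$. Repeating it periodically and averaging over starting points, we find $p_0,\dots,p_m$ with
$$\sum_{i=1}^mS_\delta(p_{i-1},p_i)\le2m\eta.\tag{13}$$

For $z\in[0,1]$, set $g_0(z)=0$ and define $g_i(z)$ by
$$U\big(p_{i-1}+g_{i-1}(z),\,p_i+g_i(z)\big)=U(p_{i-1},p_i)+k_0\eta z.\tag{14}$$
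The left side increases strictly in $g_i$. At $g_i=0$ it is at most the right side, because $\partial_1U<0$. At $g_i=g_{i-1}+Bk_0\eta$ it is at least the right side, because $S_{g_{i-1}}\ge0$ and $\partial_2U\ge1/B$.

Inductively, (14) has a unique solution, and $0\le g_i\le iBk_0\eta\le\delta$. Also $g_i(0)=0$, and (7) shows that $g_i$ is $iBk_0\eta$-Lipschitz.

At $z=1$, equation (14) reads
$$k_0\eta=S_{g_{i-1}}(p_{i-1},p_i)+B_i(g_i-g_{i-1})$$
for some $B_i\in[1/B,B]$. Hence $g_i-g_{i-1}\ge k_0\eta/B-BS_\delta(p_{i-1},p_i)$. Summing and using (13) gives $g_m(1)\ge m\eta\gtrsim\omega(h)$.

Set $u_{T-m+i}=\phi^{-1}(p_i+g_i)$ for $0\le i\le m$, and let all earlier $u_t$ be constant. At most $m$ of these maps are nonconstant, and each has $\ell_t\le C\omega(h)\le Ch^\alpha$. By (14), the auxiliary values are $k_0h^\beta$-Lipschitz in $z$. By (11), Lemma 4 applies both to $\mathcal E(n,T)$ and to $\mathcal E_0(nM_n,T)$, with $\Delta\gtrsim\omega(h)$. This proves (c).

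**The ratio.** It is bounded in cases (a) and (b). Let $\rho=1$. The last $T$ functions of a longer chain form a chain, so $\mathcal E_0(n,T)$ is nonincreasing in $T$. Its limit $\mathcal E_0(n)$ is positive for large $n$, by (c).

A bounded ratio would give $\mathcal E_0(n)\le A\,\mathcal E_0(nM_n)$ for some $A$ and all large $n$. Iterate this $k$ times. The sample size grows doubly exponentially in $k$, while $\mathcal E_0(N)\le CN^{-2\alpha/(2\alpha+d)}$ by Theorem 1. This forces $\mathcal E_0(n)=0$, a contradiction. $\square$

### A.4 Proof of Theorem 3

Set
$$h=\max\big\{(nT_G)^{-1/(2\alpha+d)},\ n^{-1/(3\alpha+d-\beta)}\big\},\qquad M_*=\min\{T_G,h^{\alpha-\beta}\}.$$
Then $M_*\ge1$ and $nM_*h^{2\alpha+d}=1$. Take $\varepsilon=(1+L)h^\alpha$, and let $M$ be the largest power of two with $2M-1\le M_*$.

We have $M\ge M_*/4$, $Mh^\beta\le h^\alpha$ and $\rho^{M-1}\le e$. Assumption 2 implies (2). Theorem 1 gives $\mathcal E\le Ch^{2\alpha}$, which is (5).

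Under (6), $\lambda(a,c)=\theta\chi'(a)/\chi'(c)$, so $\rho=\theta$. Let $m=\lceil h^{\alpha-\beta}\rceil$ and
$$u_{T-k}(z)=\chi^{-1}\big(\theta^{-k}(1-k/m)_+\,h^\alpha z\big),\qquad0\le k<T.$$
The function $\chi(u_t)-\theta\chi(u_{t-1})$ is Lipschitz with constant at most $h^\alpha/m\le h^\beta$. For $\theta>1$, we have $\sum_{k\ge0}\theta^{-2k}\le1+1/(2\log\theta)$. Hence, for all $\theta\ge1$,
$$nh^d\sum_t\ell_t^2\le2\operatorname{Lip}(\chi^{-1})^2\,nM_*h^{2\alpha+d}=2\operatorname{Lip}(\chi^{-1})^2.$$
Lemma 4 applies with $\Delta\ge h^\alpha/\operatorname{Lip}(\chi)$ and gives the matching lower bound. $\square$

### A.5 Proof of Theorem 4

Differentiating $W(c,a)=\iota(W(a,c))$ gives
$$\partial_2W(c,a)=\iota'\,\partial_1W(a,c),\qquad\partial_1W(c,a)=\iota'\,\partial_2W(a,c).$$
Thus $\lambda(a,c)\lambda(c,a)=1$, and $\rho\ge1$. If $\rho>1$, Theorem 2(a) gives (ii).

If $\rho=1$, apply Lemma 1 to both $(a,c)$ and $(c,a)$. The two inequalities force $\phi'(c)\lambda(a,c)=\phi'(a)$. Therefore $\partial_1U+\partial_2U=0$ on $[0,1]^2$, so $U(p,q)=\Xi(q-p)$ for a $C^1$ function $\Xi$. This is (6) with $\chi=\phi$ and $\theta=1$, and Theorem 3 gives (i).

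The form in (i) has $\rho=1$, so the two cases exclude each other. $\square$
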